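# Nearly Quadratic Sample Savings in Multi-Task Learning via Crossing Tensor Flattenings

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of trace norms of tensor flattenings are standard regularizers in multi-task learning, used in the hope that several flattenings need less data than one. However, well-known lower bounds are usually read as saying that a combination of norms cannot substantially beat its best component. In this paper, we determine when that principle holds for every tensor: it holds exactly when no two of the flattenings cross. For each order $p\ge4$, we construct tensors of side length $d$ that a sum of crossing trace norms learns from $d^{\lceil p/2\rceil+\epsilon}$ samples, while every single flattening and every Tucker or tensor-train trace norm needs $d^{p-1-\epsilon}$. As $p$ grows, this gap approaches the quadratic gap, which is the largest possible. The gain is lost if the weights are minimized together with the parameters.

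## 1 Introduction

Multi-task learning uses relations among tasks to reduce the data that each task needs. When the parameters of all tasks form a tensor, a common approach penalizes the trace norms of several flattenings (Romera-Paredes et al., 2013; Wimalawarne et al., 2014; Yang & Hospedales, 2017). The Generalized Tensor Trace Norm (GTTN) of Zhang, Zhang & Wang (2020) admits every flattening and learns the weights. Its premise is that the additional flattenings capture structure that the Tucker and tensor-train (TT) norms miss.

Existing theory points the other way. Oymak et al. (2015) and Mu et al. (2014) proved lower bounds for arbitrary combinations of norms, and Kliesch et al. (2019) treated optimally weighted maxima. These results support the principle that a combination is no better, in order of magnitude, than its best component. The closest positive result that we know of is the logarithmic gain of Oymak & Hassibi (2012) for signals that are sparse in both time and frequency.

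The lower bounds, however, match the cost of the best flattening only when the relevant singular values are of comparable size. They leave open whether combining flattenings can ever give a substantial gain.

In this paper, we settle that question. The Tucker, TT and other tree-structured norms gain at most a constant factor on every tensor. The flattenings that the GTTN adds can cross, and a single crossing pair already permits a polynomial gain. With all balanced flattenings, the gain is nearly quadratic. For even orders, the GTTN then nearly attains the information-theoretic limit on a family of tensors where every single flattening is far from it.

## 2 Existing Tensor Trace Norms and Their Guarantees

### 2.1 Overlapped Trace Norms

Let $W\in\mathbb R^{d_1\times\dots\times d_p}$ be nonzero and let $N=\prod_i d_i$. A *flattening* splits $[p]$ into two nonempty *sides* $s$ and $\neg s$, and we name it by either side. There are $F=2^{p-1}-1$ flattenings. We write $W_{\{s\}}$ for the corresponding matrix, $r_s$ for its rank and $D_s$ for its larger dimension. The GTTN is

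$$\|W\|_\alpha=\sum_s\alpha_s\|W_{\{s\}}\|_*,\qquad \alpha_s\ge0,\quad\sum_s\alpha_s=1 .$$

Two flattenings *cross* if each side of one meets each side of the other. A family with no crossing pair is *cross-free*. The Tucker, TT and last-axis norms use cross-free families. For $p\le3$, every family is cross-free.

### 2.2 Learning Model

In the *multi-task design*, the last axis indexes $m=d_p$ tasks, and task $i$ has the slice $W_i$ as its parameter. In the *single-task design*, $m=1$ and $W_1=W$.

Each task has $n_0$ independent standard Gaussian inputs $x^i_j$, so there are $n=mn_0$ samples. The label $y^i_j$ is $\langle W_i,x^i_j\rangle$ plus noise. The noise is arbitrary, with average absolute value at most $\sigma$. The estimator $\hat W$ solves

$$\min_V\|V\|_\alpha\quad\text{s.t.}\quad\frac1n\sum_{i,j}\big|\langle V_i,x^i_j\rangle-y^i_j\big|\le\sigma. \tag{1}$$

Let $n_\alpha(W)$ be the least $n$ for which, when $\sigma=0$, the tensor $W$ is the unique solution with probability at least $1/2$. We write $n_s(W)$ when all the weight is on $s$.

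### 2.3 Known Bounds

In the single-task design, Chandrasekaran et al. (2012) show that

$$n_s(W)\le C\,r_sD_s \tag{2}$$

for an absolute constant $C$. The lower bound of Oymak et al. (2015) and Mu et al. (2014) on $n_\alpha(W)$ has order $\min_{s:\alpha_s>0}\tilde r_sD_s$, where $\tilde r_s=\|W_{\{s\}}\|_*^2/\|W\|_F^2$. This effective rank can lie anywhere between $1$ and $r_s$.

## 3 Sample Complexity of the GTTN

We first treat cross-free norms, then crossing flattenings, and finally optimality. Results hold in both designs unless stated otherwise. Proofs appear in the appendix.

### 3.1 Analysis on Cross-Free Norms and Learned Weights

Without crossings, the effective rank can be replaced by the true rank.

**Theorem 1.** *Let $\mathcal F$ be a family of flattenings, and let $\tau$ be the least nonzero singular value of the matrices $W_{\{s\}}$, $s\in\mathcal F$. Suppose that*

$$n\le\frac{\delta}{4F^3}\min_{s\in\mathcal F}r_sD_s .$$

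*With probability at least $1-\delta$, the bound $\|\hat W-W\|_F\ge\tau/(2FN^{1/4})$ holds simultaneously for:*

*(a) every solution of (1), for every $\alpha$ supported on a cross-free subfamily of $\mathcal F$;*

*(b) every solution obtained by minimizing (1) jointly over $V$ and all $\alpha$ supported in $\mathcal F$.*

Part (a) allows weights chosen after seeing the data. Part (b) is the rule for learning weights proposed by Zhang, Zhang & Wang (2020). It obeys the lower bound even when $\mathcal F$ has crossings.

### 3.2 Crossing Flattenings

Let $p\ge4$ and $k=\lfloor p/2\rfloor$. Let $\mathcal B$ be the family of flattenings $s\subset[2k]$ with $|s|=k$. For $p=4$, we also allow $\mathcal B$ to be any two of these three flattenings. The following theorem is our main result.

**Theorem 2.** *Fix weights $\alpha$ with support $\mathcal B$, and fix $\epsilon\in(0,1)$. There are constants $d_0\ge2$ and $C$ such that, for every power $d$ of $d_0$, some $W\in(\mathbb R^d)^{\otimes p}$ with $\|W\|_F=1$ has the following properties.*

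*(a) Every flattening satisfies $r_sD_s\ge d^{p-1-\epsilon}$, and its nonzero singular values are at least $d^{-C}$.*

*(b) If $n\ge C\delta^{-2}d^{\lceil p/2\rceil+\epsilon}$, then with probability at least $1-\delta$, every solution of (1) satisfies*

$$\frac1m\sum_{i=1}^m\|\hat W_i-W_i\|_F\le4\sigma .$$

By Theorem 1, every single flattening, every cross-free norm and the learned-weight GTTN need $\Omega(d^{p-1-\epsilon})$ samples for this tensor. The comparison is $d^{2+\epsilon}$ against $d^{3-\epsilon}$ for $p=4$, and $d^{3+\epsilon}$ against $d^{4-\epsilon}$ for $p=5$. The separation already appears at inverse-polynomial accuracy and tolerates inverse-polynomial noise.

The two theorems yield a complete classification.

**Theorem 3.** *Consider the single-task design and a family $\mathcal F$ of flattenings of $[p]$. The ratio*

$$\min_{s\in\mathcal F}n_s(W)\,/\,n_\alpha(W)$$

*is bounded over all dimensions, all nonzero $W$ and all $\alpha$ supported in $\mathcal F$ if and only if $\mathcal F$ is cross-free.*

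### 3.3 Optimality

**Theorem 4.** *(a) For all $\alpha$ and $W\neq0$, we have $n_\alpha(W)\ge\frac12\min_sD_s$, and hence $\min_s n_s(W)\le4\,n_\alpha(W)^2$. No exponent below $2$ is valid for all $p$, even with a constant factor depending on $p$.*

*(b) For even $p$, the tensor in Theorem 2 can be taken in a linear space $\mathcal L$ of dimension at least $d^{p/2-\epsilon}$ such that the rank bound and the recovery guarantee hold for each tensor in an open neighborhood $\mathcal U\subset\mathcal L$ of $W$. If $n<\dim\mathcal L$, every member of $\mathcal U$ has the same noiseless labels as another member.*

The first inequality is a form of the known lower bound, and its sharpness is new. Part (b) says that the GTTN nearly matches an oracle that is told $\mathcal L$.

### 3.4 Idea of the Construction

The shortest subgradient of $\|W_{\{s\}}\|_*$ is the polar factor $E_s$. Its squared length $r_s$ accounts for the factor $r_s$ in (2). When the singular vectors are spread out, most of $E_s$ can have small spectral norm in a crossing flattening. The free part of that flattening's subdifferential can then cancel it.

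We arrange this with a weighted Hankel tensor whose singular values decay quickly and whose polar factor has random signs. A Kronecker power then makes the condition number polynomial.

Certificates that help each other appear in Oymak & Hassibi (2012), and our successive corrections resemble the golfing scheme of Gross (2011). The index sets combine digit constructions of thin additive bases (Stöhr, 1937) with Reed–Solomon codes.

## 4 Conclusion

Combining trace norms of flattenings can beat the best single flattening by an unbounded factor exactly when some of them cross. The saving can be nearly quadratic, and minimizing over the weights forfeits it.

The results concern individual tensors and do not improve worst-case bounds over all low-rank tensors. Our examples are specially constructed and the constants are large. Their singular values are widely spread, as the bounds in Section 2.3 require. For fixed $p$, the largest gain lies between the orders $d^{\lfloor p/2\rfloor-1-\epsilon}$ and $d^{\lfloor p/2\rfloor}$, and its exact exponent remains open.

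## Appendix

Throughout, $E_s$ is the tensor obtained by replacing each nonzero singular value of $W_{\{s\}}$ by $1$. Thus $\|E_s\|_F^2=r_s$.

### Proof for Theorem 1

Let $P_X$ be the projection onto the orthogonal complement of the null space of the sampling map. Rotation invariance within each task gives $\mathbb EP_X\preceq(n/N)I$.

The trace norm of flattening $s$ has Lipschitz constant $\ell_s=\sqrt{N/D_s}\le N^{1/4}$. By Markov's inequality, the bound

$$\ell_s\|P_XE_s\|_F\le r_s/(2F) \tag{3}$$

fails with probability at most $4F^2n/(r_sD_s)\le\delta/F$. Assume that (3) holds for all $s\in\mathcal F$. Each tensor $V^{(s)}=W-\tau E_s+\tau P_XE_s$ makes the same predictions on the sample as $W$, so it is feasible.

Passing from $W$ to $W-\tau E_s$ lowers the trace norm of flattening $s$ by $\tau r_s$. This change can be made by applying a contraction to the axes in $s$, and also by applying one to the axes in $\neg s$. If $t$ does not cross $s$, some side of $s$ lies inside a side of $t$. The change then multiplies $W_{\{t\}}$ on the left or right by a contraction, which cannot increase its trace norm.

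For (a), choose $s$ maximizing $\alpha_s\ell_s$. Then $\|\cdot\|_\alpha$ is $F\alpha_s\ell_s$-Lipschitz, and (3) gives

$$\|\hat W\|_\alpha\le\|V^{(s)}\|_\alpha\le\|W\|_\alpha-\tau\alpha_sr_s/2 .$$

Hence $\|\hat W-W\|_F\ge\tau r_s/(2F\ell_s)$, which suffices.

For (b), minimizing over $\alpha$ gives the $N^{1/4}$-Lipschitz penalty $g(V)=\min_{s\in\mathcal F}\|V_{\{s\}}\|_*$. If $s$ attains the minimum at $W$, then $g(\hat W)\le g(V^{(s)})\le g(W)-\tau r_s/2$. The claim follows. ∎

### Proof for Theorem 2

We first prove a recovery criterion that is preserved by Kronecker powers. We then construct one tensor that satisfies it.

#### Step 1: A recovery criterion

For a set $B$ of axes, let $\Pi_B$ project those axes onto the column space of $W_{\{B\}}$ and act as the identity on the others. Put

$$P_t^\perp=(I-\Pi_t)(I-\Pi_{\neg t}),\qquad P_t=I-P_t^\perp=\Pi_t+\Pi_{\neg t}-\Pi_t\Pi_{\neg t}.$$

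A *list* is a sequence $(t_1,\dots,t_l)$ in $\mathcal B$. A *word* of the list is an operator $\Lambda_l\cdots\Lambda_1$ with $\Lambda_h\in\{\Pi_{t_h},\Pi_{\neg t_h},\Pi_{t_h}\Pi_{\neg t_h}\}$. The empty list has the word $I$. Thus $P_{t_l}\cdots P_{t_1}$ is a signed sum of $3^l$ words.

Let $D=d^{\lceil p/2\rceil}$, and let $\|\cdot\|_{2k}$ denote the Schatten norm. Call $W\in(\mathbb R^d)^{\otimes p}$ *admissible* if the following conditions hold.

- **(A1)** There is a list all of whose words satisfy $\|\Lambda\|_{HS}^2<Dd^\epsilon$.
- **(A2)** For each $s\in\mathcal B$, there is a list $(t_1,\dots,t_l)$ all of whose words satisfy $\|\Lambda E_s\|_F^2<d^\epsilon$. Moreover, for each $h\le l$, every word of $(t_1,\dots,t_{h-1})$ satisfies $\|(\Lambda E_s)_{\{t_h\}}\|_{2k}^{2k}<d^\epsilon$.

**Lemma 1.** *After an orthogonal transformation of its last axis, an admissible tensor satisfies Theorem 2(b). The constant depends only on $p$, $\alpha$ and the lengths of the lists. The guarantee also holds for all sufficiently close tensors with the same ranks $r_s$, $s\in\mathcal B$.*

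**Proof.** Let $\theta=\frac12\min_{s\in\mathcal B}\alpha_s$ and $\Omega(H)=\sum_{t\in\mathcal B}\|(P_t^\perp H)_{\{t\}}\|_*$. Every list gives the identity

$$X=P_{t_l}\cdots P_{t_1}X+\sum_{h=1}^lP_{t_h}^\perp P_{t_{h-1}}\cdots P_{t_1}X. \tag{4}$$

*Cancelling the polar factors.* Apply (4) to $E_s$ with its list from (A2), and call the summands $Z_h$. In flattening $t_h$, we have $\|Z_h\|_{2k}^{2k}\le Cd^\epsilon$. Form $Z_h'$ by capping the singular values of $Z_h$ at $\theta/l$. Then $Z_h'$ remains in the range of $P_{t_h}^\perp$, and

$$\|Z_h-Z_h'\|_F^2\le(\theta/l)^{2-2k}\|Z_h\|_{2k}^{2k}\le Cd^\epsilon .$$

Therefore $Y^{(s)}=E_s-\sum_hZ_h'$ satisfies

$$\|Y^{(s)}\|_F^2\le Cd^\epsilon,\qquad|\langle E_s-Y^{(s)},H\rangle|\le\theta\,\Omega(H)\quad\text{for all }H.$$

Put $Y=\sum_s\alpha_sY^{(s)}$. If $\|W+H\|_\alpha\le\|W\|_\alpha$, the subdifferential of the trace norm (Watson, 1992) gives

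$$2\theta\,\Omega(H)\le-\sum_s\alpha_s\langle E_s,H\rangle\le|\langle Y,H\rangle|+\theta\,\Omega(H).$$

So $\hat W-W$ lies in the cone $\mathcal C=\{H:\theta\,\Omega(H)\le|\langle Y,H\rangle|\}$.

*Decomposing a Gaussian tensor.* Apply (4) to a standard Gaussian tensor $G$, using the list from (A1). The contraction $K=P_{t_l}\cdots P_{t_1}$ satisfies $\|K\|_{HS}^2\le CDd^\epsilon$.

For any contraction $L$, the tensor $G$ is distributed as $LG$ plus an independent centered Gaussian tensor. By Jensen's inequality, $\mathbb E\|(LG)_{\{t\}}\|_{op}\le\mathbb E\|G_{\{t\}}\|_{op}\le2\sqrt D$ for $t\in\mathcal B$. Hence there is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le C\sqrt D$ such that

$$|\langle G,H\rangle|\le|\langle KG,H\rangle|+\Gamma|\langle Y,H\rangle|\qquad\text{for all }H\in\mathcal C. \tag{5}$$

*Spreading over tasks.* Consider the symmetric $m\times m$ matrix with entries

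$$D\langle Y_i,Y_{i'}\rangle+\mathbb E\langle(KG)_i,(KG)_{i'}\rangle .$$

Its trace is at most $CDd^\epsilon$. An orthogonal transformation of the task axis of $W$ conjugates this matrix. By the Schur–Horn theorem, we may make its diagonal constant. No transformation is needed when $m=1$. Thus

$$D\|Y_i\|_F^2+\mathbb E\|(KG)_i\|_F^2\le CDd^\epsilon/m\qquad\text{for all }i. \tag{6}$$

Both $Y$ and $K$ depend continuously on $W$ while the ranks stay fixed. So (6), with $C$ doubled, also holds for nearby tensors with those ranks.

Each $\|(KG)_i\|_F$ is a $1$-Lipschitz function of $G$. Taking the maximum over $i$ therefore adds at most $\sqrt{2\log m}$ to the largest expectation, and $\log m\le D/m$. Write $\|H\|_{2,1}=\sum_i\|H_i\|_F$ and $\mathcal C_1=\{H\in\mathcal C:\|H\|_{2,1}=1\}$. By (5) and (6),

$$\mathbb E\sup_{H\in\mathcal C_1}|\langle G,H\rangle|\le C\sqrt{Dd^\epsilon/m}.$$

*Recovery.* The function $\Phi(H)=n_0^{-1}\sum_{i,j}|\langle x^i_j,H_i\rangle|$ has mean $\sqrt{2/\pi}\,\|H\|_{2,1}$. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

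$$\mathbb E\sup_{\mathcal C_1}|\Phi-\mathbb E\Phi|\le\frac4{\sqrt{n_0}}\,\mathbb E\sup_{H\in\mathcal C_1}|\langle G,H\rangle|\le C\sqrt{Dd^\epsilon/n}.$$

For the stated $n$, Markov's inequality shows that $\Phi(H)\ge\frac12\|H\|_{2,1}$ throughout $\mathcal C$ with probability at least $1-\delta$. Since $W$ and $\hat W$ are feasible, $\Phi(\hat W-W)\le2m\sigma$. This proves the lemma. ∎

#### Step 2: Two combinatorial lemmas

In Steps 2–5 we take $p=2k$ and put $\gamma=1/(k-1)$. Two sets of axes can be *merged* into their union if they share at least $k-1$ elements.

**Lemma 2.** *If a collection contains a side of every flattening in $\mathcal B$, then repeated merging produces a set of size at least $2k-1$.*

**Proof.** For $k=2$, sides of two different flattenings merge into a set of size three. Otherwise $\mathcal B$ contains all balanced flattenings. Let $B$ be a largest set obtainable by merging, and suppose that $i\notin B$.

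For $I\subset B$ with $|I|=k-1$, the set $I\cup\{i\}$ is not in the collection, since it would enlarge $B$. So its complement is in the collection. If two choices of $I$ differ by one exchange, these complements share $k-1$ elements. Hence all the complements merge. Since $|B|\ge k$, no element lies in every $I$, and the resulting union is $[2k]\setminus\{i\}$. ∎

For a prime $q>2k$, let $b_i=(1,i,\dots,i^{k-2})\in\mathbb F_q^{k-1}$ for $i\in[2k]$. Any $k-1$ of these vectors form a basis.

Consider a system of integer linear equations with coefficients in $\{0,\pm1\}$, in which each unknown $z_\nu$ is assigned an axis $i(\nu)$. Its *shadow* is the homogeneous system over $\mathbb F_q$ obtained by replacing $z_\nu$ with $\xi_\nu b_{i(\nu)}$, where $\xi_\nu\in\mathbb F_q$, and setting the right-hand sides to zero.

**Lemma 3.** *Given an integer $T\ge1$ and $\zeta>0$, there are a prime $q>2k$, infinite sets $A_1,\dots,A_{2k}$ of nonnegative integers containing $0$, and constants $c,C>0$ with the following properties.*

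*(i) If $|I|\in\{k-1,k\}$ and $j\ge0$, then at least $c(j+1)^{\gamma(|I|-k+1)}$ tuples in $\prod_{i\in I}A_i$ have sum $j$ and satisfy $a_i+1\ge c(j+1)$ for all $i\in I$.*

*(ii) Suppose that a system as above has at most $T$ equations and $T$ unknowns, and that the solution space of its shadow has dimension $\Delta$. For every $R\ge1$, the system has at most $CR^{\gamma\Delta+\zeta}$ solutions with $z_\nu\in A_{i(\nu)}\cap[0,R]$.*

**Proof.** Put $Q=q^{k-1}$. Group the digits $\lfloor z/q^e\rfloor\bmod q$ of an integer $z$ into consecutive blocks $v_0(z),v_1(z),\ldots\in\mathbb F_q^{k-1}$. If $z=\sum\pm z_\nu$ has at most $h$ terms, comparing integer parts gives

$$v_\ell(z)-\sum\pm v_\ell(z_\nu)\in\{-h,\dots,h\}^{k-1}\pmod q. \tag{7}$$

Let $A_i$ consist of the integers $a\ge0$ such that $v_\ell(a)\in\mathbb F_qb_i+\{-k,\dots,k\}^{k-1}$ for all but at most two values of $\ell$.

For (i) with $j<2k$, put $j$ in one coordinate and zero in the others. For larger $j$, choose $L$ with $2kQ^L\le j<2kQ^{L+1}$, and fix $i_0\in I$. For each $\ell<L$, choose one of the $q^{|I|-k+1}$ solutions of $\sum_{i\in I}\xi_{i\ell}b_i=v_\ell(j)$. For $i\ne i_0$, let $a_i\in[Q^L,2Q^L)$ have lower blocks $\xi_{i\ell}b_i$. Let $a_{i_0}=j-\sum_{i\ne i_0}a_i$.

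Then $Q^L\le a_{i_0}<Q^{L+2}$, and (7) shows that $a_{i_0}\in A_{i_0}$. Different choices give different tuples, because the other coefficients determine $\xi_{i_0\ell}$. This yields $q^{L(|I|-k+1)}$ tuples with all entries at least $Q^L$, which proves (i).

For (ii), let $L$ be least with $Q^L>R$. A solution is determined by its first $L$ blocks. At most $2T$ positions are exceptional for some unknown. These positions and their contents can be chosen in at most $(LQ^T+1)^{2T}$ ways.

At any other position, fix the offsets from the lines $\mathbb F_qb_{i(\nu)}$ and the errors in (7). There are at most $C_0$ choices, where $C_0$ depends only on $k$ and $T$. The remaining coefficients solve an inhomogeneous version of the shadow, so they take at most $q^\Delta$ values. The total count is at most $(LQ^T+1)^{2T}(C_0q^\Delta)^L$. Choosing $q$ with $C_0\le Q^{\zeta/2}$ proves (ii). ∎

#### Step 3: The base tensor

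Set $\zeta=\epsilon/(4k^2)$ and $\beta=2|\mathcal B|$. Apply Lemma 3 with $T=10k(\beta+1)$. Let $M$ be a large integer. The constants $c,C$ in Steps 3–5 do not depend on $M$.

Let $d_0=\max_i|A_i\cap[0,M)|$, and index axis $i$ by the $d_0$ smallest elements of $A_i$. Lemma 3 gives $M\le d_0^{k-1}$ and $d_0\le CM^{\gamma+\zeta}$. For large $M$, it follows that

$$d_0^{k-1-\epsilon}\le M\le d_0^{k-1}. \tag{8}$$

For an index tuple $a$, write $|a_B|=\sum_{i\in B}a_i$ and $\omega(a_B)=\prod_{i\in B}(a_i+1)^\beta$.

Let $\Sigma=\mathrm{diag}(\chi_0,\dots,\chi_{M-1})$, where the signs $\chi_j$ will be chosen in Step 5. Let $S$ be the shift on $\mathbb R^M$ with $Se_j=e_{j+1}$ and $Se_{M-1}=0$. Put $J=S+\Sigma S^T\Sigma$, so that $J^T\Sigma=\Sigma J$. For small $\lambda>0$, define

$$w(a)=\omega(a)\,\langle e_0,\Sigma(\lambda J)^{|a|}e_0\rangle .$$

Its flattenings are

$$w_{\{B\}}=\sum_{j<M}\chi_j\lambda^{2j}f_j^B(f_j^{\neg B})^T,\qquad f_j^B(a_B)=\omega(a_B)\lambda^{-j}\langle e_j,(\lambda J)^{|a_B|}e_0\rangle. \tag{9}$$

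The entry $\langle e_j,J^he_0\rangle$ is $0$ for $h<j$ and $1$ for $h=j$. Hence, as $\lambda\to0$,

$$f_j^B(a_B)\to\omega(a_B)\,\mathbf 1[\,|a_B|=j\,].$$

For $|B|\ge k-1$, these limit vectors are orthogonal, and they are nonzero by Lemma 3(i). Let $u_j^B$ be their normalizations. For small $\lambda$, we get $r_B=M$ whenever $k-1\le|B|\le k+1$. For $|s|=k$, we claim that

$$\Pi_s\to\bar\Pi_s=\sum_{j<M}u_j^s(u_j^s)^T\otimes I,\qquad E_s\to\bar E_s=\sum_{j<M}\chi_j\,u_j^s\otimes u_j^{\neg s}. \tag{10}$$

The first limit follows from (9). For the second, take QR factorizations $\mathbf U\mathbf R$ and $\mathbf U'\mathbf R'$ of the matrices with columns $f_j^s$ and $f_j^{\neg s}$. The factors $\mathbf R,\mathbf R'$ tend to positive diagonal matrices. Put $\Sigma_\lambda=\mathrm{diag}(\chi_j\lambda^{2j})$. Then $(E_s)_{\{s\}}=\mathbf UO\mathbf U'^T$, where $O$ is the orthogonal polar factor of $\mathbf R\Sigma_\lambda\mathbf R'^T$.

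The matrix $Z=\mathbf R'^{-1}O^T\mathbf R$ is bounded, and $Z\Sigma_\lambda$ is symmetric and positive semidefinite. Symmetry gives $|Z_{ij}|=\lambda^{2(i-j)}|Z_{ji}|\to0$ for $i>j$. Every limit point of $O$ is therefore triangular and orthogonal, hence diagonal. Since $Z_{jj}\chi_j\ge0$, it equals $\Sigma$. This proves (10).

Conditions (A1) and (A2) consist of finitely many strict inequalities. It is thus enough to verify them for the limits in (10), and then to fix a small $\lambda$.

#### Step 4: Verifying (A1)

Choose one side of each flattening in $\mathcal B$. We show that the ranges of the corresponding projections $\bar\Pi_B$ intersect in dimension at most $d_0^k$.

Let $H$ lie in the intersection, and extend $\phi=H/\omega$ by zero to $\prod_iA_i$. For each chosen side $B$, the function $\phi$ depends on $a_B$ only through $|a_B|$. It also vanishes when $|a_B|\ge M$.

The first property survives merging. Indeed, take $I\subset B\cap B'$ with $|I|=k-1$. By Lemma 3(i), we can replace $a_B$ with a tuple of the same sum supported on $I$. We can then replace $a_{B'}$ with a fixed representation of its sum supported on $I$. Neither move changes $\phi$, and the result depends on $a_{B\cup B'}$ only through its sum.

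By Lemma 2, there is an axis $i$ such that $\phi$ depends only on $a_i$ and $|a|-a_i$. If $|a|-a_i\ge M$, moving this sum into $k-1$ axes of a chosen side, other than $i$, shows that $\phi(a)=0$. So the dimension is at most $d_0M\le d_0^k$.

A product of orthogonal projections preserves the norm of a vector only if the vector lies in all their ranges. Hence there is $\rho<1$ such that each word of an enumeration of $\mathcal B$ has $(d_0^k+1)$-th singular value at most $\rho$.

Repeat this enumeration $l$ times. For any word $\Lambda$ of the longer list, the $(d_0^k+1)$-th exterior power of $\Lambda$ has norm at most $\rho^l$. Consequently,

$$\|\Lambda\|_{HS}^2\le d_0^k+d_0^{2k}\rho^{2l/(d_0^k+1)}<d_0^{k+\epsilon}$$

for large $l$. This proves (A1).

#### Step 5: Verifying (A2)

For $s\in\mathcal B$, use an enumeration of $\mathcal B\setminus\{s\}$ as the list. A word of an initial segment has the form $\Lambda=\bar\Pi_{B_l}\cdots\bar\Pi_{B_1}$ with $0\le l\le\beta$. Put

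$$X_j=\Lambda(u_j^s\otimes u_j^{\neg s}),\qquad\text{so that}\qquad\Lambda\bar E_s=\sum_j\chi_jX_j .$$

Each $X_j$ is nonnegative, is supported on $|a|=2j$, and satisfies $\|X_j\|_F\le1$.

*Weights of paths.* The entry $X_j(a)$ is a sum over paths $a^0,\dots,a^l=a$ such that

$$|a^0_s|=|a^0_{\neg s}|=j,\qquad a^h_{\neg B_h}=a^{h-1}_{\neg B_h},\qquad|a^h_{B_h}|=|a^{h-1}_{B_h}|. \tag{11}$$

For $|B|=k$ and $|a_B|=z<M$, Lemma 3(i) bounds the normalizing constant of $u_z^B$ and gives

$$u_z^B(a_B)\le C(z+1)^{-\gamma/2}\Big(\frac{\min_{i\in B}(a_i+1)}{z+1}\Big)^\beta .$$

Let $\mu_h=\min_i(a_i^h+1)$ and $\mu=\min_h\mu_h$. The initial factor of a path is at most $C(j+1)^{-\gamma}(\mu_0/(j+1))^\beta$.

At step $h$, the sum $z=|a^h_{B_h}|$ satisfies $z+1\ge\mu_{h-1}$. If $\mu_h<\mu_{h-1}$, the new minimum is attained in $B_h$. The factor for this step is therefore at most $C\mu^{-\gamma}\min(1,\mu_h/\mu_{h-1})^\beta$.

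The product of the terms $\min(1,\mu_h/\mu_{h-1})$ is at most $\mu/\mu_0$. Since $\mu\le j+1$ and $\beta\ge\gamma l$, each path has weight at most

$$C(j+1)^{-\gamma}\mu^{-\gamma l}\Big(\frac\mu{j+1}\Big)^\beta\le C(j+1)^{-\gamma(l+1)}. \tag{12}$$

*Shadows of paths.* Let $\mathcal K_B$ be the space of vectors $\xi\in\mathbb F_q^{2k}$ supported on $B$ with $\sum_i\xi_ib_i=0$. For $|B|\ge k-1$, its dimension is $|B|-k+1$. For $|B|=k$, its generator is nonzero at every axis of $B$. Counting dimensions shows that

$$\mathcal K_B+\mathcal K_{B'}=\mathcal K_{B\cup B'}\qquad\text{if }|B\cap B'|\ge k-1. \tag{13}$$

For fixed $j$, the shadow of (11) says that $\xi^0\in\mathcal K_s\oplus\mathcal K_{\neg s}$ and $\xi^h-\xi^{h-1}\in\mathcal K_{B_h}$. Let

$$\kappa=\dim\Big(\mathcal K_s+\mathcal K_{\neg s}+\sum_h\mathcal K_{B_h}\Big).$$

Restrict $j<M$ to a dyadic range $R\le j+1<2R$, so that all path coordinates are at most $4R$. Fix $t\in\mathcal B\setminus\{s\}$, and regard $X_j$ as a matrix with rows indexed by $a_t$. Lemma 3(ii) and (12) give four bounds.

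1. With $j$ fixed, $\Delta=l+2$. So the entries of $X_j$ sum to at most $CR^{\gamma+\zeta}$.
2. With $j$ and $a^l$ fixed, $\Delta=l+2-\kappa$. So every entry of $X_j$ is at most $CR^{\gamma(1-\kappa)+\zeta}$.
3. With $j$ and $a^l_{\neg t}$ fixed, $\Delta\le l$. Indeed, $\neg t$ meets both $s$ and $\neg s$, so restriction to $\neg t$ is injective on $\mathcal K_s\oplus\mathcal K_{\neg s}$. So every column of $X_j$ sums to at most $CR^{-\gamma+\zeta}$.
4. With $a^l_t$ fixed and $j$ free, the first condition in (11) becomes $|a^0_s|=|a^0_{\neg s}|$. Its shadow has dimension $k+1$ and restricts onto $\mathbb F_q^t$, because the $b_i$ with $i\in\neg t$ span $\mathbb F_q^{k-1}$. Thus $\Delta=l+1$. So every row of $\sum_jX_j$, with $j$ in the dyadic range, sums to at most $CR^\zeta$.

*The Frobenius bound.* Let $\Lambda$ be a word of the whole list. By Lemma 2, the sets $s,\neg s,B_1,\dots,B_l$ merge to a set missing at most one axis. Merging with the side of $s$ that contains this axis gives $[2k]$. Thus $\kappa=k+1$ by (13).

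Bounds 1 and 2 now give $\|X_j\|_F^2\le CR^{-1+2\zeta}$. The $X_j$ have disjoint supports. Summing over the dyadic ranges gives $\|\Lambda\bar E_s\|_F^2\le CM^{2\zeta}$ for every choice of signs.

*The Schatten bound.* Let $\Lambda$ be a word of any initial segment. Let $V_R=\sum_jX_jX_j^T$, with $j$ in one dyadic range. This symmetric matrix has nonnegative entries, and bounds 3 and 4 show that its row sums are at most $CR^{-\gamma+2\zeta}$. The same bound therefore holds for its spectral norm. Since $\operatorname{tr}V_R\le R$ and $\gamma(k-1)=1$,

$$\operatorname{tr}V_R^k\le R\,\|V_R\|_{op}^{k-1}\le CR^{2k\zeta}.$$

The triangle inequality for the Schatten $k$-norm gives $\operatorname{tr}(\sum_{j<M}X_jX_j^T)^k\le CM^{2k\zeta}$. Exchanging $t$ and $\neg t$ gives the same bound for $\sum_jX_j^TX_j$.

For independent uniform signs, the noncommutative Khintchine inequality (Lust-Piquard, 1986) states that

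$$\mathbb E\Big\|\sum_j\chi_jX_j\Big\|_{2k}^{2k}\le C_k\max\Big\{\operatorname{tr}\Big(\sum_jX_jX_j^T\Big)^k,\ \operatorname{tr}\Big(\sum_jX_j^TX_j\Big)^k\Big\}.$$

The number of triples $(s,t,\Lambda)$ is bounded in terms of $k$. So one choice of signs gives $\|(\Lambda\bar E_s)_{\{t\}}\|_{2k}^{2k}\le CM^{2k\zeta}$ for all of them. By (8), $CM^{2k\zeta}\le Cd_0^{\epsilon/2}<d_0^\epsilon$ for large $M$. This proves (A2).

#### Step 6: Kronecker powers

Fix $M$, the signs, the lists and finally $\lambda$, so that $w$ is admissible. For $d=d_0^g$, let $W$ be the normalized $g$-th Kronecker power of $w$.

Up to reordering coordinates, the projections $\Pi_B$, the words and the polar factors of $W$ are the $g$-th tensor powers of those of $w$. All norms in (A1) and (A2) are multiplicative. Hence $W$ is admissible with the same lists. Singular values also multiply, so the nonzero ones are at least $d^{-C}$.

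If $p=2k+1$, replace $W$ by $W\otimes e$ for a unit vector $e\in\mathbb R^d$, and keep the same lists. Each polar factor is tensored with $e$, and each word with $I$ or $ee^T$. The quantities in (A2) are unchanged, and those in (A1) grow by a factor of at most $d$. So this tensor is admissible too. Lemma 1 proves (b), with a constant independent of $g$.

It remains to bound the ranks. Every $s\subset[2k]$ of size $k-1$ or $k$ has rank $r=M^g\ge d^{k-1-\epsilon}$. Given any flattening, choose a side $s$ with $|s|\le k$, so that $D_s=d^{p-|s|}$. Put $s_0=s\cap[2k]$.

If $|s_0|=k$, then $r_s=r$. Otherwise, enlarge $s_0$ to $k-1$ axes of $[2k]$. Each added axis multiplies the rank by at most $d$, so $r_s\ge r/d^{k-1-|s_0|}$. In both cases $r_s\ge d^{|s|-1-\epsilon}$, which proves (a). ∎

### Proof for Theorem 3

Suppose that $\mathcal F$ is cross-free. Theorem 1 with $\delta=1/4$ gives $n_\alpha(W)\ge\min_{s\in\mathcal F}r_sD_s/(16F^3)$. Together with (2), this bounds the ratio.

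Suppose that $s,t\in\mathcal F$ cross. Choose one axis from each of the four intersections of their sides. Give these axes dimension $d$ and all other axes dimension $1$. Then $s$ and $t$ become two balanced flattenings of a four-way tensor. Theorem 2 with $\alpha_s=\alpha_t=1/2$ gives a tensor with $n_\alpha(W)=O(d^{2+\epsilon})$.

Every member of $\mathcal F$ either is a flattening of this four-way tensor or reshapes it into a vector of length $d^4$. By Theorems 1 and 2(a), each needs $\Omega(d^{3-\epsilon})$ samples. For $\epsilon<1/2$, the ratio is unbounded. ∎

### Proof for Theorem 4

(a) Let $D_*=\min_sD_s$. By Markov's inequality, with probability at least $1-n/D_*$ we have $\|P_XW\|_F^2<(D_*/N)\|W\|_F^2$. On this event, every flattening satisfies

$$\|(P_XW)_{\{s\}}\|_*<\|W\|_F\le\|W_{\{s\}}\|_* .$$

Since $P_XW$ is feasible, $W$ is not a solution. Thus $n_\alpha(W)\ge D_*/2\ge\sqrt N/2$, while $n_s(W)\le N$ always holds.

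For even $p$, Theorems 1 and 2 rule out every exponent below $(p-1-\epsilon)/(p/2+\epsilon)$. This ratio tends to $2$ as $p\to\infty$.

(b) In the notation of Step 3, let

$$\mathcal L_0=\mathbb R^{d_0}\otimes\operatorname{span}\{f_j^{[2k]\setminus\{1\}}:j<M\}.$$

This space contains $w$ by (9), and it has dimension $d_0M$ for small $\lambda$.

Let $s$ be a side that does not contain axis $1$. Fixing the coordinates outside $s$ in any member of $\mathcal L_0$ leaves a function $\omega(a_s)\langle v,(\lambda J)^{|a_s|}e_0\rangle$ for some $v\in\mathbb R^M$. Such a function lies in the span of the $M$ vectors $f_j^s$.

The space $\mathcal L=\mathcal L_0^{\otimes g}$ therefore contains $W$ and has dimension $dr\ge d^{k-\epsilon}$. All its members have flattening ranks at most $r$. Apply the orthogonal transformation of Lemma 1 to the whole space.

Rank is lower semicontinuous. So the ranks for sides of size $k-1$ or $k$ equal $r$ on a neighborhood $\mathcal U$ of $W$ in $\mathcal L$. After shrinking $\mathcal U$, Lemma 1 gives the recovery guarantee for each member, and Step 6 gives the rank bound.

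Finally, if $n<\dim\mathcal L$, some nonzero $H\in\mathcal L$ lies in the null space of the sampling map. Adding a small multiple of $H$ to any member of $\mathcal U$ gives another member with the same noiseless labels. ∎
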